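# Approximate Isotonic Smoothing of Changing Trees via Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that regularized isotonic regression on rooted trees has small mergeable summaries. Suppose a tree has $n$ nodes, whose scores, weights, and node-specific penalties are integers between $0$ and $U$. Suppose also that the nodes share a symmetric loss of moderate growth, such as the $L_p$, Huber, or Hamming loss. Then a fragment attached to the rest of the tree only at its root and at one other node can be replaced, up to a factor $1+\varepsilon$, by a table of size $\mathrm{poly}(\varepsilon^{-1}\log nU)$, however many segments it contains.

As a result, a $(1+\varepsilon)$-optimal smoothing can be maintained implicitly under links, cuts, and data changes, for all regularization strengths at once. Each operation takes deterministic worst-case time $\mathrm{poly}(\varepsilon^{-1}\log nU)$. The optimal cost can also be approximated in one post-order pass, in space at most such a polynomial times the depth. Lower bounds show that the depth factor is needed, that the summaries do not extend to arbitrary convex losses, and that exact maintenance takes polynomial time per operation under the OMv conjecture.

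**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Isotonic regression, webpage segmentation, dynamic trees, streaming

## 1. INTRODUCTION

A search engine must tell the content of a webpage from the menus, advertisements, and notices around it. Chakrabarti, Kumar, and Punera [5] do this in two stages. A classifier first scores the nodes of the DOM tree. The scores are then replaced by labels that never decrease from parent to child, stay close to the scores, and split the tree into few segments. They call the second stage regularized tree isotonic regression, and solve it for the $L_1$ loss in $O(n^2\log n)$ time and $O(n^2)$ space.

Their goal was a module that runs inside a crawler, and there the dynamic program has three drawbacks. First, it keeps a table row of length $n$ for every node, although a page arrives as a stream. Second, little of its work can be reused. Pages change gradually and share large frames, but one edit invalidates the rows of all ancestors of the edited node. Third, the strength of the penalty has to be tuned, and every new choice requires a new run.

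One might hope to shorten the rows by rounding. However, the rows are neither monotone nor convex, and rounding errors accumulate with depth. A balanced decomposition of the tree removes the depth, but its fragments have two boundary nodes, so their tables have two arguments. For general convex losses such tables cannot be compressed (Theorem 11). In this paper we show that they can be compressed for the usual losses of regression.

**Main contributions.** We assume integer data bounded by $U$ and a common loss satisfying Property 1 below. We write *poly* for a polynomial in $\varepsilon^{-1}\log nU$.

Our first contribution is a summary of size *poly* for fragments with two boundary nodes. For every pair of boundary labels, it records the whole trade-off between loss and penalty up to a factor $1+\varepsilon$. The summary of a union of two fragments is computed from their summaries alone (Theorem 6).

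Our second contribution is a fully dynamic smoothing algorithm (Theorem 8). Changing a node, or detaching or attaching a subtree of any size, takes *poly* time in the worst case. So does reading the label of a node in a $(1+\varepsilon)$-optimal smoothing, for a penalty strength chosen at query time. The summaries also give a one-pass algorithm for the optimal cost (Theorem 9). On a sequence it uses *poly* space, independent of the number of segments.

These polynomials have large degree, and the results are theoretical. For one page and one penalty strength we give a simpler approximation scheme that runs in $O(\varepsilon^{-1}n\log n\log^2(U/\varepsilon))$ time (Theorem 10). Section 6 proves the lower bounds.

## 2. RELATED WORK

Three lines of research bear on our results.

**Isotonic regression and segmentation.** Without penalties, isotonic regression on a rooted tree takes $O(n\log n)$ time for the $L_2$ loss [18] and the $L_1$ loss [20]. The penalized problem on trees is from [5]. On sequences, isotonic fits with few pieces are studied by Gao et al. [6] and Hocking et al. [12]. Kolmogorov et al. [14] treat related nonconvex penalties on trees by passing piecewise linear functions, whose size they bound only exponentially. All these algorithms take a fixed input that is held in memory.

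**Streaming and dynamic algorithms.** The closest results concern the distance to monotonicity of a sequence. This is our problem on a path, with the Hamming loss and no penalties. It has $(1+\varepsilon)$-approximations in polylogarithmic space, due to Saks and Seshadhri [19] and, deterministically, to Naumovitz and Saks [16]. Mitzenmacher and Seddighin [15] obtain polylogarithmic update time. Guha et al. [7] approximate $k$-segment histograms of a stream in space that grows with $k$. We know of no earlier algorithm for the regularized problem on trees with polylogarithmic update time.

**Approximate dynamic programming.** Rounding a monotone function to a few steps is standard [8]. Henzinger et al. [11] use it to maintain dynamic programs with monotone rows. We also borrow geometric grids from coreset constructions [9], approximate Pareto sets from [17], contexts from forest algebra [4], and top trees from [3]. Our summaries are mergeable in a weaker sense than that of [1], since the error grows with the height of the merge tree. The new ingredients are Lemmas 3–5, which make these tools apply to tables that are not monotone.

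## 3. FRAMEWORK

Let $T$ be a rooted tree with $n$ nodes. Each node $v$ has a score $x(v)$, a weight $w(v)$, and a penalty $\gamma(v)$, all in $[U]=\{0,\dots,U\}$, where $U\ge2$. A *labeling* is a real function $y$ on the nodes with $y(\mathrm{parent}(v))\le y(v)$. A node *starts a segment* if it is the root or its label exceeds that of its parent. Put $\ell_v(t)=w(v)\,\varphi(|t-x(v)|)$ and

$$\mathrm{pen}(y)=\sum_{v\text{ starts a segment}}\gamma(v),\qquad \mathrm{loss}(y)=\sum_v\ell_v(y(v)).$$

The *cost vector* of $y$ is $c(y)=(\mathrm{pen}(y),\mathrm{loss}(y))$. Vectors are compared coordinatewise. Applying a nondecreasing map to all labels gives a labeling with no larger penalty, and we use this fact repeatedly.

All our algorithms assume the following.

PROPERTY 1 (MODERATE GROWTH). *The function $\varphi$ is nondecreasing, $\varphi(0)=0$, and $\varphi(1)=1$. For a constant $p\ge1$, we have $\varphi(\rho z)\le\rho^p\varphi(z)$ for all $\rho\ge1$ and $z\ge0$.*

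After normalization, this holds for the $L_p$, Huber, Tukey, and Hamming losses. Hidden constants may depend on $p$. Arithmetic operations and evaluations of $\varphi$ take unit time.

PROBLEM 2 ($\varepsilon$-FRONT). *Given $T$ and $\varepsilon\in(0,1]$, find a finite set $F$ of vectors such that*

1. *for every $q\in F$, some labeling $y_q$ has $c(y_q)\le q$, and*
2. *for every labeling $y$, some $q\in F$ has $q\le(1+\varepsilon)c(y)$.*

For any strength $\alpha\ge0$, a scan of $F$ minimizes $\mathrm{loss}+\alpha\cdot\mathrm{pen}$ within a factor $1+\varepsilon$. With $\varphi(z)=z$, this is the problem of [5]. If all penalties equal 1, the front also gives, for every $k$, a labeling with at most $(1+\varepsilon)k$ segments whose loss is at most $1+\varepsilon$ times the best loss with $k$ segments.

We prepare the problem in three steps.

**1. Integer labels.** Let $M=\lceil8p/\varepsilon\rceil$. Clamp each label to $[0,U]$, and round it to a multiple of $1/M$ in the direction of the nearest integer, with ties going down. This map is nondecreasing. The rounding does not increase the distance to the nearest integer, and every other integer is at distance at least $1/2$. So the loss grows by a factor of at most $(1+2/M)^p\le e^{\varepsilon/4}$.

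Now multiply the scores, the labels, and $U$ by $M$, and replace $\varphi(z)$ by $\varphi(z/M)/\varphi(1/M)$. This preserves Property 1 and rescales the loss by a known constant. Hence our algorithms may take labels in $[U]$. Since $e^{\varepsilon/2}\le1+\varepsilon$, they may lose another factor $e^{\varepsilon/4}$. Every nonzero coordinate of a cost vector now lies in $[1,nU^{p+1}]$.

**2. Contexts.** A *context* $C$ is a rooted tree with at least one edge and one marked node. The root is its *top* and the marked node is its *bottom*. The context is *closed* if these coincide. The top carries no data and contributes nothing to costs. For $s\le t$, let $G_C(s,t)$ be the set of cost vectors of labelings with *boundary* $(s,t)$, that is, with top label $s$ and bottom label $t$.

A single edge is a context whose bottom is the child. The *composition* $A\circ B$ identifies the bottom of $A$ with the top of $B$, and keeps the bottom of $B$. The *closure* $\overline A$ moves the mark of $A$ to its top. With $+$ denoting the sum of sets,

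$$G_{A\circ B}(s,t)=\bigcup_{s\le u\le t}\bigl(G_A(s,u)+G_B(u,t)\bigr),\tag{1}$$

$$G_{\overline A}(s,s)=\bigcup_{t\ge s}G_A(s,t),\qquad G_{\overline A}(s,t)=\emptyset\quad(s<t).\tag{2}$$

An *expression* builds a context from edges by these two operations. An edge has height 1, and each operation adds 1 to the largest height of its operands.

To view $T$ as a closed context, give its root a virtual parent, and set the root's penalty aside by replacing it with 0. The cost vectors of $T$ are then $G_T(0,0)+(\gamma(\mathrm{root}),0)$.

**3. Approximating sets.** Write $P\preceq_\eta Q$ if every $q\in Q$ has some $q'\in P$ with $q'\le e^\eta q$. Write $P\approx_\eta Q$ if this holds in both directions. Errors add along a chain of such relations. They do not grow when we take unions or sums of sets.

## 4. ISOTONIC SUMMARIES

Fix an expression with at most $n$ edges and height at most $h$, and an accuracy $\eta\in(0,1/2]$. Put

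$$\theta=\frac{\eta}{4h},\qquad\delta=\frac{\theta}{p+1},\qquad L=\log_2(nU).$$

A quantity is *small* if it is bounded by a polynomial in $hL/\eta$. All rounding below leaves zero unchanged.

We partition $[U]$ in two ways. Within a cell of the first partition, the top label can be moved cheaply. Within a cell of the second, the bottom label can be lowered cheaply.

### 4.1 Moving the top label

Let $W_C(a)$ be the total weight of the nodes of $C$ with score at most $a$. We keep an estimate $\tilde W_C$. It is exact for an edge and unchanged by closure. For $A\circ B$ it is $\tilde W_A+\tilde W_B$, rounded up to powers of $1+\delta/h$. Thus $W_C\le\tilde W_C\le e^\delta W_C$, and $\tilde W_C$ is nondecreasing with $O(hL/\delta)$ steps.

The *anchors* of $C$ are $0$, $U$, and every $a$ with $\tilde W_C(a)\ne\tilde W_C(a-1)$. Each anchor is a *top cell* by itself. Between consecutive anchors $a<b$, group the integers by which anchor is nearer, and by the integer part of $\log_{1+\delta}$ of their distance to it. These groups are the other top cells. Such a cell $I$ is an interval with

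$$\max I-\min I\le\delta r,\qquad\text{where } r=\mathrm{dist}(I,\{a,b\}).\tag{3}$$

Fix a bound $K=O(hL^2/\delta^2)$ on the number of top cells of any context in the expression.

LEMMA 3. *Let $y$ be a labeling of $C$ with top label $s$, and let $s'$ lie in the same top cell. Obtain $y'$ by replacing every label that is at most $\max(s,s')$ with $s'$. Then $c(y')\le e^\theta c(y)$. Consequently*

$$G_C(s,s)\approx_\theta G_C(s',s'),\qquad G_C(s,t)\approx_\theta G_C(s',t)\ \text{ for }t>\max(s,s').$$

PROOF. The replacement is a nondecreasing map, so only the loss needs attention. If $s\ne s'$, their cell $I$ lies between consecutive anchors $a<b$. Let $r$ be as in (3). If the label of $v$ changes, then both its labels lie in $I$, so they differ by at most $\delta r$.

If $|y(v)-x(v)|\ge r$, then Property 1 shows that the loss of $v$ grows by a factor of at most $e^{p\delta}$.

Otherwise $a<x(v)<b$, and the new loss of $v$ is at most $e^{p\delta}w(v)\varphi(r)$. Since $\tilde W_C$ is constant on $[a,b-1]$, these nodes have total weight at most

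$$W_C(b-1)-W_C(a)\le(e^\delta-1)W_C(a).$$

Every label of $y$ is at least $s\ge a+r$, so $\mathrm{loss}(y)\ge W_C(a)\varphi(r)$. Adding the two cases gives

$$\mathrm{loss}(y')\le e^{p\delta}\,\mathrm{loss}(y)+e^{p\delta}(e^\delta-1)\,\mathrm{loss}(y)=e^\theta\,\mathrm{loss}(y).\qquad\square$$

### 4.2 Lowering the bottom label

Lemma 3 relies on the top label being a bound on all other labels. The bottom label is not such a bound, because subtrees that hang off the path from top to bottom can lie on either side of it. We instead charge the cost of lowering to a potential.

Let $\Lambda$ be the set of vectors $\lambda=(2^{-i},2^{-j})$ with integers $0\le i,j\le\lceil\log_2(nU^{p+1})\rceil$. For a closure $C$ and the right end $g$ of one of its top cells, put

$$m_C^\lambda(g)=\min\{\lambda\cdot c(y): y\text{ labels }C\text{ and has top label at most }g\}.$$

Suppose that every closure in the expression of the current context has estimates with

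$$m_C^\lambda(g)\le\tilde m_C^\lambda(g)\le4m_C^\lambda(g).\tag{4}$$

The algorithm will supply them. For each $\lambda\in\Lambda$, define a nonnegative, nonincreasing potential by

$$N_C^\lambda(t)=\begin{cases}\lambda_2\,\ell_v(\min(t,x(v)))&\text{if }C\text{ is an edge with child }v,\\ N_A^\lambda(t)+N_B^\lambda(t)&\text{if }C=A\circ B,\\ \sum_{g\ge t}\tilde m_C^\lambda(g)&\text{if }C=\overline A.\end{cases}\tag{5}$$

The last sum is over right ends of top cells of $C$. A closure discards the potential of its operand. This keeps the factors in the next lemma from compounding.

LEMMA 4. *Assume (4). Let $\lambda\in\Lambda$, and let $y$ label $C$ with boundary $(s,t)$.*

*(a) $N_C^\lambda(t)\le4K\,\lambda\cdot c(y)$.*

*(b) For every $t'\le t$, there are a labeling $y'$ with boundary $(\min(s,t'),t')$ and a vector $z\ge0$ such that*

$$c(y')\le e^\theta\bigl(c(y)+z\bigr),\qquad\lambda\cdot z\le N_C^\lambda(t')-N_C^\lambda(t).$$

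PROOF. We use induction on the expression and omit the superscript $\lambda$.

*Edge.* The loss $\ell_v$ is the sum of the nonincreasing function $\ell^-(t)=\ell_v(\min(t,x(v)))$ and a nonnegative nondecreasing function. This gives (a). Replacing $(s,t)$ by $(\min(s,t'),t')$ starts no new segment, so (b) holds with $z=(0,\ell^-(t')-\ell^-(t))$.

*Composition.* Split $y$ into $y_A$ and $y_B$, with boundaries $(s,u)$ and $(u,t)$. Part (a) follows by induction, because $N_A(t)\le N_A(u)$.

For (b), let $u'=\min(u,t')$. By induction, lower the bottom label of $y_B$ to $t'$ and that of $y_A$ to $u'$. The results have boundaries $(u',t')$ and $(\min(s,t'),u')$, so they fit together. Either $u'=u$ or $t'=u'<u\le t$. In both cases

$$N_A(u')-N_A(u)\le N_A(t')-N_A(t).$$

So the sum of the two vectors $z$ has the required property.

*Closure.* Here $s=t$. Each of the at most $K$ right ends $g\ge t$ has $m_C(g)\le\lambda\cdot c(y)$. Together with (4), this gives (a).

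For (b), let $g$ be the right end of the top cell of $t'$. If $t\le g$, apply Lemma 3 and take $z=0$. Otherwise $t'\le g<t$. Let $y^*$ attain $m_C(g)$, and put $y''=\max(y^*,g)$. This labeling has top label $g$, and $\mathrm{pen}(y'')\le\mathrm{pen}(y^*)$. A node $v$ on which it differs from $y^*$ satisfies

$$y^*(v)<g<t\le y(v).$$

Since $\varphi$ is nondecreasing, it follows that $\ell_v(g)\le\max\{\ell_v(y^*(v)),\ell_v(y(v))\}$. Hence $c(y'')\le c(y)+c(y^*)$.

Now move the top label from $g$ to $t'$ by Lemma 3, and take $z=c(y^*)$. Then $\lambda\cdot z\le\tilde m_C(g)\le N_C(t')-N_C(t)$. □

The potentials may have many steps, so we store estimates $\tilde N_C^\lambda$. They follow recursion (5), and are rounded up after each step to powers of $1+\delta/(32Kh)$. Therefore

$$N_C^\lambda\le\tilde N_C^\lambda\le\Bigl(1+\frac{\delta}{16K}\Bigr)N_C^\lambda.\tag{6}$$

The nonzero values of $N_C^\lambda$ are at least $1/(2nU^{p+1})$. By Lemma 4(a), applied to constant labelings, they are at most $8KnU^{p+1}$. So each $\tilde N_C^\lambda$ is monotone with a small number of steps.

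The *bottom cells* of $C$ are the maximal intervals on which all the functions $\tilde N_C^\lambda$ are constant. Since $|\Lambda|=O(L^2)$, their number is small.

LEMMA 5. *Assume (4). If $s\le t'\le t$, and $t'$ and $t$ lie in one bottom cell, then $G_C(s,t')\preceq_{\theta+\delta}G_C(s,t)$.*

PROOF. Let $y$ have boundary $(s,t)$ and cost vector $(c_1,c_2)$. Choose $\lambda_i=2^{-\lceil\log_2\max(c_i,1)\rceil}$, so that $\lambda\cdot c(y)\le2$. Take $y'$ and $z$ from Lemma 4(b). By (6) and Lemma 4(a),

$$\lambda\cdot z\le\frac{\delta}{16K}N_C^\lambda(t)\le\frac\delta2.$$

Thus $z_i\le\delta\max(c_i,1)$. If $c_i\ge1$, then coordinate $i$ of $c(y')$ is at most $e^{\theta+\delta}c_i$. If $c_i=0$, that coordinate is at most $e^\theta\delta<1$, so it is zero. □

### 4.3 Building the tables

Lemma 5 says that, within a bottom cell, the true table is nearly monotone in $t$. We can therefore force an approximate table to be monotone there without amplifying its existing error. A monotone table has few steps after rounding.

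Let $\mathrm{round}(P)$ round every coordinate of every vector in $P$ up to a power of $1+\delta$.

**Algorithm** SUMMARIZE $(C)$

1. Compute $\tilde W_C$ and the top cells.
2. Define a provisional table $\hat G$.
   - If $C$ is an edge with child $v$, let $\hat G(s,t)=\{(\gamma(v)\cdot\mathbf 1[s<t],\ \ell_v(t^\circ))\}$, where $t^\circ$ is the left end of the top cell of $t$.
   - Otherwise use (1) or (2), with the operands' tables $\tilde G$ in place of $G$.
3. For each top cell $I$ with left end $s$, store $D_I=\mathrm{round}(\hat G(s,s))$.
4. If $C$ is a closure, set $\tilde m_C^\lambda(g)=2\min\{\lambda\cdot q: q\in D_I,\ I\subseteq[0,g]\}$.
5. Compute the functions $\tilde N_C^\lambda$ and the bottom cells.
6. For each top cell $I$ with left end $s$, store the following step function of $t>s$:
$$R_I(t)=\mathrm{round}\Bigl(\bigcup\{\hat G(s,t''):t''\ge t,\ t''\text{ in the bottom cell of }t\}\Bigr).$$

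The *summary* of $C$ consists of $\tilde W_C$, the $\tilde N_C^\lambda$, the $D_I$, and the $R_I$. For $s'\in I$ it defines $\tilde G_C(s',s')=D_I$, and $\tilde G_C(s',t)=R_I(t)$ for $t>s'$.

THEOREM 6. *Assume Property 1. For every context $C$ in an expression with at most $n$ edges and height at most $h$,*

$$\tilde G_C(s,t)\approx_\eta G_C(s,t)\qquad\text{for all }s\le t\text{ in }[U].$$

*The summary has size polynomial in $h\eta^{-1}\log nU$. It is computed from the summaries of the operands, or from the data of an edge, in time polynomial in the same quantity.*

PROOF. We show by induction that a context of height $j$ has error at most $4\theta j\le\eta$, and that (4) holds.

First, $\hat G\approx_\sigma G_C$ with $\sigma=4\theta(j-1)+\theta$. For an operation, this follows from (1), (2), and the induction hypothesis. For an edge with $w(v)>0$, the score $x(v)$ is an anchor. By (3), $\ell_v$ then varies by a factor of at most $e^{p\delta}$ on each top cell. An edge with $w(v)=0$ has no error.

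By Lemma 3, the diagonal entries of $\tilde G_C$ have error at most $\sigma+\theta+\delta\le4\theta j$. As $e^\eta<2$, step 4 satisfies (4). So Lemma 5 applies to $C$.

Now let $s'$ lie in the top cell $I$ with left end $s$, and let $t>s'$. With unions over the same $t''$ as in step 6, Lemmas 3 and 5 give

$$G_C(s',t)\ \approx_\theta\ G_C(s,t)\ \approx_{\theta+\delta}\ \bigcup G_C(s,t'')\ \approx_\sigma\ \bigcup\hat G(s,t'')\ \approx_\delta\ R_I(t).$$

Since $2\delta\le\theta$, the total error is at most $\sigma+3\theta=4\theta j$.

*Size.* Each stored vector comes from cost vectors of single edges, one per edge of $C$, through sums and at most $h$ levels of rounding. Its nonzero coordinates therefore lie in $[1,2nU^{p+1}]$. So all stored vectors belong to one grid of $O(L^2/\delta^2)$ points. Within a bottom cell, $R_I(t)$ is a subset of this grid that shrinks as $t$ grows. It thus changes at most once per grid point. The numbers of top and bottom cells are small, so the summary is small. This also holds in bits, since we store only integer endpoints and exponents.

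*Time.* For an edge, the steps of $\tilde N^\lambda_C$ are found by binary search, and $\hat G$ is explicit. For an operation, let $\mathcal Q$ be the common refinement of the operands' top cells and of the steps of their functions $R_I$. It has a small number of intervals. An entry of an operand's table depends only on the $\mathcal Q$-intervals of its two arguments, and on whether the arguments are equal.

In (1) it therefore suffices to try $u=s$, $u=t$, and one $u$ from each nonempty intersection of a $\mathcal Q$-interval with $\{s+1,\dots,t-1\}$. In (2) it suffices to try $t=s$ and one $t>s$ per interval. Call these values the *candidates*.

For fixed $s$, the set $\hat G(s,t)$ can differ from $\hat G(s,t-1)$ only if $t\le s+2$, or if $t$ or $t-1$ begins a $\mathcal Q$-interval. So steps 3 and 6 need only a small number of evaluations of $\hat G$. The remaining steps add and round step functions of small size. □

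It remains to recover labels from the tables.

LEMMA 7. *Let $T$ have an expression of height at most $h$, and take $\eta=\varepsilon/(12h)$. Then*

$$F=e^{2h\eta}\,\tilde G_T(0,0)+(\gamma(\mathrm{root}),0)$$

*is an $\varepsilon$-front, once the rescaling of Section 3 is undone. Given all the summaries, a vector $q\in F$, and a node $v$, the label $y_q(v)$ can be computed in time polynomial in $h\varepsilon^{-1}\log nU$.*

PROOF. Condition 2 of Problem 2 follows from Theorem 6, since $(2h+1)\eta\le\varepsilon/4$.

For condition 1, call a target $(C,s,t,q)$ *attainable* if some vector of $G_C(s,t)$ is at most $q$. For $q_0\in\tilde G_T(0,0)$, the target $(T,0,0,e^\eta q_0)$ is attainable.

Suppose $(A\circ B,s,t,q)$ is attainable. By Theorem 6, there are a candidate $u$ and vectors $q_A\in\tilde G_A(s,u)$ and $q_B\in\tilde G_B(u,t)$ with $q_A+q_B\le e^\eta q$. Take the first such choice in a fixed order. Then $(A,s,u,e^\eta q_A)$ and $(B,u,t,e^\eta q_B)$ are attainable. A closure is treated in the same way, with one operand.

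This recursion labels all nodes consistently. Each operation multiplies the sum of its target vectors by at most $e^{2\eta}$. The cost of an edge is determined by its boundary, so it is at most its target. Hence the total cost is at most $e^{2h\eta}q_0$.

To find one label $y_q(v)$, follow only the branch of the expression that leads to the edge above $v$. □

## 5. DETAILS OF THE ALGORITHMS

Throughout this section we assume Property 1 and integer data in $[U]$. All algorithms are deterministic.

### 5.1 Changing pages

THEOREM 8. *A rooted forest on $n$ nodes can be maintained in $n\cdot\mathrm{poly}(\varepsilon^{-1}\log nU)$ space under the following operations, each in worst-case time $\mathrm{poly}(\varepsilon^{-1}\log nU)$:*

- *change the score, weight, or penalty of a node;*
- *cut a node from its parent, or make a root the child of a node in another tree;*
- *report an $\varepsilon$-front $F$ of a tree;*
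- *given $q\in F$ and a node $v$, report $y_q(v)$.*

*Between updates, all answers for one $q$ come from one labeling.*

PROOF. We use the top trees of Alstrup et al. [3]. Up to two nodes of each tree may be *exposed*. A node of a connected edge set is a *boundary node* if it is exposed or is incident with an edge outside the set. A *cluster* is a connected edge set with at most two boundary nodes. A top tree is a binary hierarchy of clusters, with the edges as leaves and the whole tree as root. Siblings share exactly one node, and their union is their parent.

By [3], top trees of height $O(\log n)$ can be maintained in linear space under links, cuts, and changes of the exposed nodes. Each operation takes $O(\log n)$ worst-case time and rebuilds $O(\log n)$ clusters.

After each update, expose the root of each affected tree. The highest node of every cluster is then a boundary node. Regard a cluster as a context whose bottom is its second boundary node, or as a closed context if it has none.

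Let siblings $A$ and $B$ share the node $v$. At most one of them contains the edge above $v$, so $v$ is the top of at least one.

- If $v$ is the top of $B$ only, it is the bottom of $A$. The parent cluster is then $A\circ B$ or its closure.
- If $v$ is the top of both, at most one of them has a second boundary node, since such nodes remain on the boundary of the union. Name the siblings so that $A$ is closed. The parent is then $A\circ B$.

Together with the virtual edge above the root, the top tree thus gives an expression of height $O(\log n)$.

Once the roots are exposed, run SUMMARIZE bottom-up on the rebuilt clusters. For a change of data, run it on the clusters that contain the affected edge. Finish with the virtual edge. This makes $O(\log n)$ calls in all. Theorem 6 and Lemma 7 complete the proof. □

Exposing both the top and the bottom shows, by the same argument, that every context has an expression of height $O(\log n)$. So every context has a summary of size *poly*. In particular, a site's common frame with one content slot can be summarized once and then composed with the content of each page.

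### 5.2 Streamed pages

Suppose the nodes arrive in post-order, as the closing tags of a document do. Each comes with its depth and data, and the bounds $n$ and $U$ are known. A node is *pending* if it has not arrived but one of its children has. Let $d$ be the largest number of nodes pending at one time.

The number $d$ is at most the depth of the tree, and it equals 1 on a path. If the largest subtree of each node comes first, then $d\le1+\log_2n$.

THEOREM 9. *The vectors of an $\varepsilon$-front can be computed in one post-order pass, with $(d+1)\cdot\mathrm{poly}(\varepsilon^{-1}\log nU)$ space and $\mathrm{poly}(\varepsilon^{-1}\log nU)$ time per node.*

PROOF. A *counter* is a list of summarized contexts that are to be composed in order, each with a rank. To insert a context, put it at the front with rank 0. While the first two ranks are equal, replace those two entries by their composition, with the next rank. To *flush* the counter, compose all its entries. After at most $2n$ insertions a counter has $O(\log n)$ entries. Each inserted context ends up $O(\log n)$ operations below the result of the flush.

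A node that has arrived is represented by its subtree size and a counter. The entries of this counter compose to the subtree together with the edge above it. A pending node keeps the representation of its largest child so far. It also keeps a second counter, of closed contexts, for its other children.

When another child arrives, compare it with the largest child. Flush the counter of the smaller one, close the result, and insert it into the second counter.

When a node $v$ itself arrives, it takes over the counter of its largest child, or an empty counter if $v$ is a leaf. Flush the second counter, if nonempty, and insert the result into the first. Then insert the edge above $v$. At the root, use the virtual edge, flush, and close.

We store $O(d+1)$ counters. Whenever a child is closed, its parent's subtree is at least twice as large as its own. So each edge passes through $O(\log n)$ counters, and the expression has height $O(\log^2n)$. Now apply Theorem 6 and the first assertion of Lemma 7. □

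### 5.3 A single page

For one penalty strength and no updates, a direct method is faster. It stores each row of the dynamic program in a search tree and merges smaller trees into larger ones, as in [2].

THEOREM 10. *For a given $\alpha\ge0$, a labeling that minimizes $\mathrm{loss}+\alpha\cdot\mathrm{pen}$ within a factor $1+\varepsilon$ can be found in $O(\varepsilon^{-1}n\log n\log^2(U/\varepsilon))$ time.*

PROOF. Pass to integer labels in a range of size $U'=O(U/\varepsilon)$, padded to a power of two. Absorb $\alpha$ and the rescaling into the penalties. In each $\ell_v$, round $|t-x(v)|$ up to a power of $1+\varepsilon/(4p)$. This costs a factor of at most $e^{\varepsilon/4}$, and leaves $S=O(\varepsilon^{-1}\log U')$ steps per node. We solve the rounded instance exactly, by

$$f_v=\ell_v+\sum_{u\text{ a child of }v}g_u,\qquad g_v(t)=\min\Bigl\{f_v(t),\ \gamma(v)+\min_{s\ge t}f_v(s)\Bigr\}.$$

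The breakpoints of $f_v$ and $g_v$ are among those of the losses in the subtree of $v$.

Store a function in a binary tree of dyadic intervals, expanded only as needed, so that it is constant on each leaf. Each interval keeps its minimum and a deferred operation $(a,b,e)$ with $a\le b$. This operation stands for

$$f(t)\mapsto\min\{f(t)+a,\ \mu(t)+b,\ e\},$$

where $\mu(t)$ is the minimum of $f$ over the points $s\ge t$ of the interval. It changes $\mu(t)$ to $\min\{\mu(t)+a,e\}$, which also updates the stored minimum. Hence $(a,b,e)$ followed by $(a',b',e')$ equals

$$\bigl(a+a',\ \min\{b+a',a+b'\},\ \min\{e+a',e'\}\bigr).$$

To push an operation down, give $(a,b,e)$ to the right half and $(a,b,\min\{e,b+\mu_R\})$ to the left half. Here $\mu_R$ is the minimum of the right half before the push.

Adding a constant on an interval now takes $O(\log U')$ time. Passing from $f_v$ to $g_v$ is the single operation $(0,\gamma(v),\infty)$ on the whole range.

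Build $f_v$ from the structure of its largest child, or from the zero function if $v$ is a leaf. Add to it the steps of $\ell_v$ and of the other children's functions. Listing those steps costs $O(\log U')$ per breakpoint of the child's subtree. Each breakpoint is handled $O(\log n)$ times, so the total time is $O(nS\log n\log U')$.

Copy nodes instead of overwriting them, so that every $f_v$ remains available. The labels are then chosen from the root down, with one evaluation and one suffix-minimum search per node. □

## 6. LOWER BOUNDS

We show that three restrictions in our results cannot simply be dropped. In this section, cost means $\mathrm{loss}+\mathrm{pen}$.

**The loss and the order.** Lemma 3 uses both the common symmetric loss and the fact that all order constraints point away from the root.

THEOREM 11. *Allow either an arbitrary convex loss at each node, or the $L_1$ loss with some order constraints reversed. For every $m$ there are $2^m$ contexts, with $O(m)$ nodes and labels in $[3m+1]$, such that any two differ by a factor of at least 2 in minimum cost at some boundary. So summaries accurate to a factor below 2 need $\Omega(m)$ bits.*

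PROOF. For $z\in\{0,1\}^m$, take a path $v_0,\dots,v_m$ from top to bottom. For $j\ge1$, give $v_j$ penalty 1 and loss $2\,\mathrm{dist}(t,[j,\ m+2j+z_j])$.

Consider the boundary $(i-1,\ m+2i+1)$, where $1\le i\le m$. A labeling of cost below 2 has zero loss and exactly one jump, say at $v_j$. The label of $v_{j-1}$ forces $j\le i$. The label of $v_j$ then forces $j=i$ and $z_i=1$. Conversely, if $z_i=1$, the single jump at $v_i$ has cost 1. So the minimum is 1 if $z_i=1$, and at least 2 otherwise.

For the second variant, replace the loss of $v_j$ by two leaves of weight 2 and penalty 0. One is an ordinary leaf with score $m+2j+z_j$. The other has score $j$, and its label must be at most that of $v_j$. Minimizing over the two leaves restores the same loss. □

**Pending nodes.** The space in Theorem 9 is optimal up to the factor *poly*.

THEOREM 12. *For the $L_1$ loss, a bounded-error randomized algorithm that makes a constant number of post-order passes and approximates the minimum cost within any finite factor needs $\Omega(d)$ bits. This holds even when $n,U=O(d)$.*

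PROOF. Deciding whether two vectors $X,Y\in\{0,1\}^d$ have a common 1 takes $\Omega(d)$ bits of randomized communication [13].

Take a path $v_1,\dots,v_d$, rooted at $v_1$, with zero weights and penalties. Give $v_i$ a first child with score $2i$ and weight $X_i$, and a last child with score $2i+1$ and weight $Y_i$. Both are leaves with penalty 1. At most $d$ nodes are ever pending, and all data that depend on $X$ arrive before all data that depend on $Y$.

If there is no common 1, labeling $v_i$ and its two leaves with $2i+Y_i$ costs 0. If $X_i=Y_i=1$, the two leaves of $v_i$ together cost at least 1. □

**Exact answers.** In the online matrix-vector problem, an $m\times m$ Boolean matrix must be multiplied with $m$ vectors, each answered before the next arrives. The OMv conjecture [10] states that this cannot be done in $O(m^{3-\beta})$ time for any $\beta>0$.

THEOREM 13. *Under the OMv conjecture, for no $\beta>0$ can the exact minimum cost be maintained under the updates of Theorem 8 in $O(n^{1/2-\beta})$ time per operation. This holds for the $L_1$ loss with $U$ polynomial in $n$.*

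PROOF. Integer labels are optimal for the $L_1$ loss. Indeed, the nondecreasing map $t\mapsto\lfloor t+\tau\rfloor$, with $\tau$ uniform in $[0,1)$, preserves the expected loss.

Given a matrix $Z$, create for each row $i$ a node $r_i$ with weight 0 and penalty $m^3+1$. Give it leaves $j=1,\dots,m$ with score $j$, weight 1, and penalty $Z_{ij}$. Create one further root with weight $m^3+1$ and penalty 0.

For a vector $u$, link exactly the nodes $r_i$ with $u_i=1$ to that root. Set the root's score to each $t=0,\dots,m$ in turn. The constant labeling $t$ costs at most $m^3$. So an optimal integer labeling gives the label $t$ to the root and to all linked $r_i$, and the minimum cost is

$$\sum_i u_i\Bigl(\sum_{j\le t}(t-j)+\sum_{j>t}Z_{ij}\Bigr).$$

Successive differences reveal $\sum_iu_iZ_{ij}$ for every $j$.

Building the forest and processing $m$ vectors takes $O(m^2)$ operations on $n=O(m^2)$ nodes. Taking $\beta\le1/2$ without loss of generality, the total time would be $O(m^{3-2\beta})$. □

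## 7. CONCLUSIONS

For integer data and a common loss of moderate growth, polylogarithmically many numbers describe, up to a factor $1+\varepsilon$, how a context affects the smoothing of any tree that contains it. The proof uses two facts. The top label can be moved cheaply within a cell determined by the scores, and the cost of lowering the bottom label can be charged to a monotone potential. Approximate smoothing can therefore be maintained under edits, computed in pieces, and tuned afterwards.

Two questions remain. One is to reduce the degree of our polynomials to a practical level. The other is to treat the stricter form of monotonicity in [5], in which a node's label must equal the least label of its children.

## 8. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM TODS*, 38(4), 2013.

[2] P. K. Agarwal, J. M. Phillips, and B. Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In *Proc. 9th LATIN*, 2010.

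[3] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms*, 1(2):243–264, 2005.

[4] M. Bojańczyk and I. Walukiewicz. Forest algebras. In *Logic and Automata: History and Perspectives*, 2008.

[5] D. Chakrabarti, R. Kumar, and K. Punera. Page-level template detection via isotonic smoothing. In *Proc. 16th WWW*, 2007.

[6] C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Annals of Statistics*, 48(2), 2020.

[7] S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM TODS*, 31(1), 2006.

[8] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.*, 28(4), 2014.

[9] S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *Proc. 36th STOC*, 2004.

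[10] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. 47th STOC*, 2015.

[11] M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Dynamic maintenance of monotone dynamic programs and applications. In *Proc. 40th STACS*, 2023.

[12] T. D. Hocking, G. Rigaill, P. Fearnhead, and G. Bourque. A log-linear time algorithm for constrained changepoint detection. arXiv:1703.03352, 2017.

[13] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.

[14] V. Kolmogorov, T. Pock, and M. Rolinek. Total variation on a tree. *SIAM J. Imaging Sciences*, 9(2), 2016.

[15] M. Mitzenmacher and S. Seddighin. Dynamic algorithms for LIS and distance to monotonicity. In *Proc. 52nd STOC*, 2020.

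[16] T. Naumovitz and M. Saks. A polylogarithmic space deterministic streaming algorithm for approximating distance to monotonicity. In *Proc. 26th SODA*, 2015.

[17] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. 41st FOCS*, 2000.

[18] P. M. Pardalos and G. Xue. Algorithms for a class of isotonic regression problems. *Algorithmica*, 23(3):211–222, 1999.

[19] M. Saks and C. Seshadhri. Space efficient streaming algorithms for the distance to monotonicity and asymmetric edit distance. In *Proc. 24th SODA*, 2013.

[20] Q. F. Stout. Isotonic regression via partitioning. *Algorithmica*, 66:93–112, 2013.
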